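# Amortized Nesterov's Momentum with Long Steps: The Optimal Trade-off at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

AM1-SGD applies Nesterov's momentum once every $m$ stochastic gradient steps. After $K$ oracle calls on a convex composite problem, its known error bound is $O(\mathcal A+\mathcal B)$, where $\mathcal A=LmR^2/K^2$ is the smooth term and $\mathcal B=(\sigma+M)R/\sqrt K$ accounts for noise and nonsmoothness. We change only the stepsizes and the set of averaged iterates. Up to a factor $\sqrt{\log 2m}$, the error becomes
$$\mathcal A/m^{p-1}+\mathcal A^{\theta}\mathcal B^{1-\theta}+\mathcal B,\qquad p=\log_2(1+\sqrt2),\quad \theta=\tfrac1{2p-1}\approx0.648 .$$
This gains a power of $\min\{m,\mathcal A/\mathcal B\}$ whenever the smooth term dominates. We prove a lower bound that matches up to $m^{o(1)}$. It allows adaptive momentum and averaging rules, and it holds for noise and for nonsmoothness separately.

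## 1 Introduction

Stochastic Gradient Descent (SGD) with Nesterov's momentum attains the optimal rate for convex composite problems (Lan, 2012; Ghadimi & Lan, 2012). Zhou et al. (2020) proposed to amortize the momentum. Their method, AM1-SGD, runs $m$ plain SGD steps and then extrapolates once, using averages of the iterates. Their main theorem multiplies the accelerated term $LR^2/K^2$ by $m$ and keeps the optimal noise term. We ask how much of this loss is necessary.

For exact gradients of a smooth function, long steps can partly replace momentum. The silver schedule gives gradient descent the rate $K^{-p}$, where $p\approx1.2716$ (Altschuler & Parrilo, 2025). This also holds with a proximal term (Bok & Altschuler, 2024). The exponent is optimal for the last iterate under predetermined stepsizes, by a line of work comprising Ma & Chen (2026), Jung et al. (2026), Ye & Liu (2026) and Jeong & Hong (2026). These results cover neither momentum steps, noise nor a nonsmooth loss. Bai et al. (2025) study a stochastic two-step version of the schedule for strongly convex problems.

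In this work, we determine the joint effect of amortization, noise and nonsmoothness:

- For every $n\le m$, a suitable schedule divides the smooth term of AM1-SGD by $n^{p-1}$. It multiplies the nonsmooth term by $O(\sqrt n)$ and the noise term by $O(\sqrt{n\log 2n})$ (Theorem 1).
- This exchange is optimal up to $m^{o(1)}$, even if the momentum coefficients and the stepsizes of a block depend on earlier blocks (Theorem 2).
- The optimal rate therefore has three regimes. In the middle one, it is a weighted geometric mean of the two terms of the original bound.

There are some limitations. We need the regularity assumption on all of $\mathbb R^d$, whereas Zhou et al. need it only on the feasible set. We improve their bound in expectation and do not treat their deviation bound. Our absolute constants are large, and we make no empirical claims.

The idea behind the schedule is as follows. A silver schedule consists of two shorter schedules with a long step between them. Errors made in the second half are amplified much more than errors made in the first. We therefore give the first half a larger error tolerance and the second half a smaller one. When the tolerance becomes too small, we switch to slowly shrinking schedules. This happens rarely enough to cost only a constant factor in length.

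## 2 Preliminaries: Amortized Momentum

**Notations** The norm is Euclidean, $a_+=\max\{a,0\}$ is applied coordinatewise, and $\log$ is the natural logarithm. We consider
$$\min_{x\in X}\ \{F(x)=f(x)+h(x)\},$$
where $X\subseteq\mathbb R^d$ is closed and convex and $h$ is proper, closed and convex. We write $\operatorname{prox}_{\alpha h}(x)=\arg\min_{u\in X}\{\frac12\|u-x\|^2+\alpha h(u)\}$. The point $x^\star$ is a solution, and $R>0$ satisfies $R\ge\|x_0-x^\star\|$. The budget is $K=Sm$ oracle calls, divided into $S$ blocks.

**AM1-SGD** In block $s$, the method queries a stochastic gradient $\hat g$ at $x=(1-\beta_s)z+\beta_s\tilde x_s$ and updates $z\leftarrow\operatorname{prox}_{\alpha_sh}(z-\alpha_s\hat g)$. After $m$ such steps, $\tilde x_{s+1}$ is the average of the resulting points $x$. When $h\equiv0$ and $X=\mathbb R^d$, the points $x$ follow plain SGD inside a block, and the change of $\tilde x_s$ supplies the momentum.

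With the constants $L,M,\sigma$ of Section 4, Theorem 1a of Zhou et al. (2020) states
$$\mathbb E F(\tilde x_S)-F(x^\star)\le\frac{3LmR^2}{(K+m)^2}+\frac{8R\sqrt{\sigma^2+M^2}}{\sqrt{K+m}} .\tag{1}$$
The right side has order $\mathcal A+\mathcal B$, where
$$\mathcal A=\frac{LmR^2}{K^2},\qquad \mathcal B=\frac{(\sigma+M)R}{\sqrt K}.$$

## 3 Amortized Momentum with Long Steps

A *schedule* is a finite list of positive stepsizes, and its *total* is their sum. Fix $B=300^2$. For a total $H\ge1/3$ and a tolerance $v\ge2$, define $\mathrm{Sch}(H,v)$ recursively.

1. **Single step.** If $H\le1$, take one step of size $H$.
2. **Long step.** If $H>1$ and $v\ge625$, put $t=\sqrt2-1-5/v$ and $A=H/(2+t)$. Run $\mathrm{Sch}(A,2v)$, then one step of size $tA$, then $\mathrm{Sch}(A,5v/8)$.
3. **Taper.** If $H>1$ and $v<625$, put $A_j=HB^2/(j(j+1))$. Let $J\ge B^2$ be the first index with $A_J\le1$. Run $\mathrm{Sch}(A_j,B^2)$ for $j=B^2,\dots,J-1$. Then split the remaining total $H_J=HB^2/J$ into $\lceil H_J\rceil$ equal steps.

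Every recursive call has total in $[1/3,H/2]$, so the recursion terminates. Lemma 3 shows that $\mathrm{Sch}(H,2)$ has at most $C_1H^{1/p}$ steps, where $C_1=100(1+B)$. For an integer $n\ge1$, we set
$$H=\max\{1,(n/C_1)^p\},\tag{2}$$
so that $\mathrm{Sch}(H,2)$ has at most $n$ steps.

---
**Algorithm 1** AM1-SGD with long steps

**Input:** $x_0$, learning rate $\eta$, integers $1\le n\le m$, number of blocks $S$.

**Initialize:** $z=\tilde x_0=x_0$, $q=\lfloor m/n\rfloor$, and $H$ as in (2).

For $s=0,\dots,S-1$, with $\beta_s=s/(s+2)$:

1. For $j=1,\dots,q$:
   - For each step $\gamma$ of $\mathrm{Sch}(H,2)$, query $\hat g$ at $(1-\beta_s)z+\beta_s\tilde x_s$. Set $z\leftarrow\operatorname{prox}_{\alpha h}(z-\alpha\hat g)$ with $\alpha=\eta\gamma/(1-\beta_s)$.
   - Set $x^{(j)}=(1-\beta_s)z+\beta_s\tilde x_s$.
2. Set $\tilde x_{s+1}=\frac1q\sum_{j=1}^qx^{(j)}$.

**Output:** $\tilde x_S$.

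---

**Efficiency** A block makes at most $m$ oracle calls and one momentum step. The method stores the same vectors as AM1-SGD, and it is AM1-SGD when $n=1$.

## 4 Convergence Results

**Assumptions.** *The $k$-th oracle call, at a point $x_k$, returns $\nabla f(x_k)+\zeta_k$. Here $\nabla f$ denotes any subgradient, selected before $\zeta_k$ is drawn. For some $L,M,\sigma\ge0$, not all zero:*

*(a) $0\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2\|y-x\|^2+M\|y-x\|$ for all $x,y\in\mathbb R^d$.*

*(b) $\mathbb E[\zeta_k\mid\text{past}]=0$.*

*(c) $\mathbb E[\|\zeta_k\|^2\mid\text{past}]\le\sigma^2$.*

Define
$$\mathcal E=\frac{\mathcal A}{m^{p-1}}+\mathcal A^\theta\mathcal B^{1-\theta}+\mathcal B,\qquad n_\star=(\mathcal A/\mathcal B)^{2\theta},$$
with $n_\star=\infty$ if $\mathcal B=0$.

**Theorem 1.** *Run Algorithm 1 with*
$$\eta=\min\Big\{\frac1{2L},\ \frac{R}{H\sqrt{qV}\,(S+1)^{3/2}}\Big\},\qquad V=6(\sigma+M)^2+2\sigma^2\log H .$$
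*There is an absolute constant $C_2$ with the following properties.*

*(a) For every $1\le n\le m$,*
$$\mathbb EF(\tilde x_S)-F(x^\star)\le C_2\left[\frac{LmR^2}{n^{p-1}K^2}+\Big(M+\sigma\sqrt{\log 2n}\Big)R\sqrt{\frac nK}\right].$$

*(b) For $n=\lfloor\min\{m,\max\{1,n_\star\}\}\rfloor$, the expected error is at most $C_2\sqrt{\log 2n}\;\mathcal E$. The logarithm can be dropped if $\sigma=0$.*

*Remarks:* The choice $n=1$ recovers the order of (1). If $\mathcal B\ge\mathcal A$, that order is already optimal among all first-order methods (Nemirovski & Yudin, 1983; Lan, 2012). Otherwise, $\mathcal E$ is smaller than (1) by a factor of order
$$\min\{m^{p-1},(\mathcal A/\mathcal B)^{1-\theta}\}.$$
For example, take $L=R=1$, $m=K^{3/4}$ and $\sigma+M=1/K$. The exponent of $1/K$ improves from $1.25$ to about $1.338$.

For the lower bound, take $h\equiv0$, $X=\mathbb R^d$ and $x_0=0$. An *amortized method* runs $S$ blocks of $m$ calls, subject to these rules:

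- The first query of each block, and the output, are linear combinations of earlier oracle answers.
- Inside a block, $x_{k+1}=x_k-\gamma_k\hat g_k$, where $\hat g_k$ is the answer at $x_k$ and $\gamma_k\ge0$.
- The coefficients and stepsizes are arbitrary deterministic functions of the problem constants and of the Gram matrix of the answers from completed blocks.

AM1-SGD belongs to this class. So does Algorithm 1, after padding with zero steps.

**Theorem 2.** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that the following holds. Suppose $\mathcal B\le\mathcal A$. For every amortized method, there are a dimension $d$, a function $f$ and an oracle satisfying the Assumptions, with $\|x^\star\|\le R$, on which the output $\hat x$ almost surely satisfies*
$$f(\hat x)-f(x^\star)\ge c_\varepsilon m^{-\varepsilon}\mathcal E .$$
*The function can be taken smooth if $\sigma\ge M$. The oracle can be taken exact if $M\ge\sigma$.*

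*Remarks:* The noise in the smooth instance is independent across calls, but its law varies with the call. The theorem does not cover random stepsizes, or stepsizes adapted inside a block. Both can beat the silver exponent for noiseless gradient descent (arXiv:2612.42935; arXiv:2612.38130).

*Understandings:* Up to factors $m^{o(1)}$, the best error of an amortized method is as follows.

| Regime | Optimal error | Bound (1) |
|---|---|---|
| $\mathcal B\ge\mathcal A$ | $\mathcal B$ | $\mathcal B$ |
| $\mathcal A/m^{p-1/2}\le\mathcal B\le\mathcal A$ | $\mathcal A^\theta\mathcal B^{1-\theta}$ | $\mathcal A$ |
| $\mathcal B\le\mathcal A/m^{p-1/2}$ | $\mathcal A/m^{p-1}$ | $\mathcal A$ |

Up to the same factors, reaching the statistical rate $\mathcal B$ requires $S\gtrsim LR/((\sigma+M)\sqrt K)$ momentum steps. Long steps reduce the error below this threshold, but they do not move the threshold.

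**Connections with silver stepsizes** Joining two schedules through a long step follows Altschuler & Parrilo (2025), Grimmer et al. (2024) and Zhang & Jiang (2024). The invariant we propagate is the classical inequality for a proximal point step (see Güler, 1991), with a noise term added. The outer recursion is that of Lan (2012) and Zhou et al. (2020). Our additions are the error analysis of the joins and the unequal tolerances.

The lower bound starts from the maximum of affine functions of Nemirovski & Yudin (1983). Lemma 4 uses the checkpoint argument of Jung et al. (2026), and Lemma 6 adapts the bending construction of Ye & Liu (2026). We reprove both in the form needed here. We add a way to keep later affine pieces hidden throughout a block, and a way to cancel selected long steps by noise or by kinks.

## 5 Conclusions

We improved the expected-error bound for amortized Nesterov's momentum. The new dependence on $L,\sigma,M,m$ and $K$ is optimal for amortized methods up to a subpolynomial factor in $m$. Removing that factor and proving a matching deviation bound remain open.

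# Appendices

Auxiliary notation is local to each appendix.

## A Proof of Theorem 1

Let $\Phi=\varphi+\psi$, where $\varphi$ satisfies Assumption (a) with $L=1/2$ and $\psi$ is proper, closed and convex. A schedule $(\gamma_i)$ with total $H$ generates
$$z_{i+1}=\operatorname{prox}_{\gamma_i\psi}\big(z_i-\gamma_i(\nabla\varphi(z_i)+\zeta_i)\big),$$
with any constraint included in $\psi$. Each step provides the subgradient $(z_i-z_{i+1})/\gamma_i-\nabla\varphi(z_i)-\zeta_i$ of $\psi$ at $z_{i+1}$. Adding $\nabla\varphi(z_{i+1})$ to it defines $g(z_{i+1})\in\partial\Phi(z_{i+1})$. Here $\nabla\varphi(z_{i+1})$ is the subgradient used by the next step, if there is one.

For a run from $z$ to $z'$ and a point $u\in\operatorname{dom}\psi$, put
$$P(u)=H(\Phi(z')-\Phi(u))+\tfrac12\|z'-u\|^2-\tfrac12\|z-u\|^2+\tfrac{H^2}2\|g(z')\|^2,\qquad N=\sum_i\gamma_i\zeta_i .$$
We say that the schedule has *variance $V$* if every such run admits a random variable $Z$ with
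$$P(u)\le\langle N,u-z\rangle+Z\quad\text{for all }u,\qquad \mathbb EZ\le H^2V.\tag{3}$$
The first inequality holds pathwise, so $u$ may depend on the whole run.

For two points $z,z'$, let $\Delta=\nabla\varphi(z')-\nabla\varphi(z)$ and $\mathcal D=\varphi(z)-\varphi(z')-\langle\nabla\varphi(z'),z-z'\rangle$. Bound $\varphi(z+w)$ from below at $z'$ and from above at $z$. This gives
$$\mathcal D\ge\sup_w\{\langle\Delta,w\rangle-\tfrac14\|w\|^2-M\|w\|\}=(\|\Delta\|-M)_+^2 .\tag{4}$$
By (4) and Assumption (a), subgradients grow at most linearly. Proximal maps are nonexpansive, so all vectors below are square integrable whenever the starting point is.

### A.1 One step and two joins

**Lemma 1.** *A single step $\gamma\le1$ has variance $(\sigma+M)^2$.*

*Proof.* Let $G=(z-z')/\gamma$, so that $g(z')=G+\Delta-\zeta$. Convexity of $\varphi$ at $z$ and of $\psi$ at $z'$ gives
$$\Phi(u)\ge\Phi(z')+\mathcal D+\gamma\langle\Delta,G\rangle+\langle G-\zeta,u-z'\rangle .$$
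Substituting this in $P(u)$ and expanding the squares, we get
$$P(u)\le\gamma\langle\zeta,u-z\rangle+\tfrac{\gamma^2}2\|\Delta-\zeta\|^2-\gamma\mathcal D .$$
Also $\frac12\|\Delta-\zeta\|^2\le(\|\Delta\|-M)_+^2+(M+\|\zeta\|)^2$. By (4) and $\gamma\le1$, we may take $Z=\gamma^2(M+\|\zeta\|)^2$. ∎

**Lemma 2.** *Consider two schedules with variances $V_1$ and $V_2$.*

*(a) Suppose both have total $A$. Let $0<t<\sqrt2-1$ and $e=1-2t-t^2$. The schedule obtained by placing a step $tA$ between them has variance*
$$\frac{V_1}{(2+t)^2}+V_2+\frac{\sigma^2}{e}.$$

*(b) Suppose their totals are $A$ and $A'$. Let $H=A+A'$, and let $\Sigma$ be the sum of the squared steps of the second schedule. Their concatenation has variance*
$$\frac{A^2}{H^2}V_1+V_2+\frac{\sigma^2\Sigma}{2H^2}.$$

*Proof.* Subscripts 1 and 2 refer to the two runs. The first ends at $y$ and the second ends at $z'$.

(a) Let the middle step have size $\mu=tA$, noise $\zeta$ and endpoint $\hat y$. Define
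$$Q(u)=\mu(\Phi(y)-\Phi(u))+\tfrac12\|\hat y-u\|^2-\tfrac12\|y-u\|^2-\tfrac{\mu^2}2\|g(y)\|^2 .$$
Optimality of the proximal step gives
$$\mu\big(\langle\nabla\varphi(y)+\zeta,\hat y-u\rangle+\psi(\hat y)-\psi(u)\big)+\tfrac12\|\hat y-y\|^2+\tfrac12\|\hat y-u\|^2\le\tfrac12\|y-u\|^2 .$$
By convexity,
$$\langle\nabla\varphi(y),\hat y-u\rangle+\psi(\hat y)-\psi(u)\ge\Phi(y)-\Phi(u)+\langle g(y),\hat y-y\rangle .$$
Completing the square yields
$$Q(u)\le\mu\langle\zeta,u-\hat y\rangle.\tag{5}$$

Put $D=z'-\hat y$, $E=\hat y-y$, $W=D-E/t$ and $\delta=\Phi(z')-\Phi(y)$. Abbreviate $G'=A^2\|g(z')\|^2/2$ and $G=A^2\|g(y)\|^2/2$. The definitions give
$$\begin{aligned}
P(u)-P_1(u)-Q(u)-P_2(u)&=(1+t)A\delta+(1+t)(3+t)G'-(1-t^2)G,\\
P_2(y)&=A\delta+\tfrac12\|D\|^2+\langle D,E\rangle+G',\\
P_2(z')&=-\tfrac12\|D\|^2+G',\\
Q(z')&=-tA\delta-\langle D,E\rangle-\tfrac12\|E\|^2-t^2G,\\
Q(y)&=\tfrac12\|E\|^2-t^2G .
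\end{aligned}$$
With $b=1+3t+t^2$, comparing coefficients shows that
$$P(u)=P_1(u)+\big[P_2(u)+(2+t)P_2(y)+bP_2(z')\big]+\Big[Q(u)+\frac{Q(z')}t+\frac{1-t-t^2}{t^2}Q(y)\Big]-\frac e2\|W\|^2 .$$
All multipliers inside the brackets are positive. By (3), the first bracket is at most
$$\langle N_2,u-\hat y+(b/t-2-t)E\rangle+b\langle N_2,W\rangle+(2+t)^2Z_2 .$$
By (5), the second is at most $\mu\langle\zeta,u-y\rangle+A\langle\zeta,W+E\rangle$.

The terms containing $W$ sum to at most $\|bN_2+A\zeta\|^2/(2e)$. The expectation of this quantity is at most $(b^2+1)A^2\sigma^2/(2e)$. Since $b\le1+\sqrt2$, this is at most $(2+t)^2A^2\sigma^2/e$.

Let $\bar y$ be the endpoint of the middle step without its noise. Monotonicity of the proximal map gives $\langle\zeta,\hat y-\bar y\rangle\le0$, so $\mathbb E\langle\zeta,E\rangle\le0$.

After we extract $\langle N,u-z\rangle$, every other inner product is independent of $u$ and pairs noise with a previously determined vector. These have mean zero, which proves (a).

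(b) Put $a=A/A'$, $D=z'-y$ and $W=D+A'g(y)$. The same expansion gives
$$P(u)=P_1(u)+P_2(u)+(a^2+a)P_2(y)+aP_2(z')-a^2A'\big[\Phi(z')-\Phi(y)-\langle g(y),D\rangle\big]-\tfrac{a^2}2\|W\|^2 .$$
The bracket is nonnegative by convexity. Apply (3) to the four $P$-terms. The coefficient of $Z_2$ is $(1+a)^2=H^2/A'^2$, and
$$a\langle N_2,D\rangle-\tfrac{a^2}2\|W\|^2\le-A\langle N_2,g(y)\rangle+\tfrac12\|N_2\|^2 .$$
Finally, $\mathbb E\|N_2\|^2\le\sigma^2\Sigma$, and the remaining inner products have mean zero as in (a). ∎

### A.2 Length and variance of the schedule

**Lemma 3.** *Let $r=1/p$, and let $T(H,v)$ be one plus the length of $\mathrm{Sch}(H,v)$. Then*
$$T(H,v)\le100H^r(1+Bv^{-1/2}).$$
*Moreover, the schedule has variance $v\lambda$ for every $\lambda\ge3(\sigma+M)^2+\sigma^2(\log H)_+$.*

*Proof.* We use induction along the recursion. Note that $3/4<r<1$ and $(1+\sqrt2)^r=2$.

*Single step.* Here $T=2$ and $H\ge1/3$, and Lemma 1 gives the variance.

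*Long step.* Since $v\ge625$, we have $t\ge0.4$ and $e=(5/v)(2\sqrt2-5/v)\ge14/v$. By Lemma 2a, the variance is at most
$$v\lambda\Big(\frac2{2.4^2}+\frac58\Big)+\frac{v\sigma^2}{14}\le v\lambda\Big(\frac{35}{36}+\frac1{42}\Big)\le v\lambda .$$
For the length, note that
$$2A^r=H^r\Big(\frac{1+\sqrt2}{2+t}\Big)^r\le H^r(1+3/v),\qquad \tfrac12\big(2^{-1/2}+(8/5)^{1/2}\big)<0.99 .$$
With $x=Bv^{-1/2}$, we obtain
$$T(H,v)=T(A,2v)+T(A,5v/8)\le100H^r(1+3/v)(1+0.99x)\le100H^r(1+x).$$
The last inequality uses $3/v\le0.005\min\{1,x\}$.

*Taper.* Regard the recursive schedules and the final single steps as parts. Their totals $a_1\ge a_2\ge\dots$ are nonincreasing. The last total is at least $1/2$, because $H_J>1$: either $H_J=H$, or $H_J=(J-1)A_{J-1}$ with $A_{J-1}>1$.

Let $V_i$ be the variance of part $i$, and put $\bar a_i=\sum_{l\ge i}a_l$. The squared steps after part $i$ sum to at most $a_i\bar a_i$. Applying Lemma 2b from right to left bounds the variance by
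$$\sum_iV_i\frac{a_i^2}{\bar a_i^2}+\frac{\sigma^2}2\sum_{i\text{ not last}}\frac{a_i}{\bar a_i}.$$
For the part with total $A_j$, the ratio $a_i/\bar a_i$ equals $1/(j+1)$. In general, $a_i/\bar a_i\le\log(\bar a_i/\bar a_{i+1})$. The variance is therefore at most
$$B^2\lambda\sum_{j\ge B^2}\frac1{(j+1)^2}+\frac{\pi^2}6(\sigma+M)^2+\frac{\sigma^2}2\log 2H\le2\lambda\le v\lambda .$$

For the length, $A_J\le1$ implies $H_J\le B\sqrt{2H}$. Also
$$\sum_{j\ge B^2}A_j^r\le H^rB^{2r}\sum_{j\ge B^2}j^{-2r}\le3B^{2-2r}H^r .$$
Since $B^{2r-1}\ge300$ and $v<625$,
$$T(H,v)\le200\sum_jA_j^r+H_J+2\le600B^{2-2r}H^r+2BH^r\le4BH^r\le100H^rBv^{-1/2}.\qquad∎$$

### A.3 The outer loop

Let $\eta_s=\eta/(1-\beta_s)$ and $\delta_s=F(\tilde x_s)-F(x^\star)$. Block $s$ runs the schedule $q$ times on
$$\Phi_s(z)=\eta_s\Big[\frac{f((1-\beta_s)z+\beta_s\tilde x_s)}{1-\beta_s}+h(z)\Big],\qquad z\in X .$$
Conditionally on the earlier blocks, this problem has constants $\eta L\le1/2$, $\eta_sM$ and $\eta_s\sigma$. By Lemma 3, each run has variance $\eta_s^2V$.

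Let $\bar z$ be the average of the $q$ endpoints, so that $\tilde x_{s+1}=(1-\beta_s)\bar z+\beta_s\tilde x_s$. Convexity of $f$ and $h$ gives
$$\Phi_s(\bar z)-\Phi_s(x^\star)\ge\frac{\eta}{(1-\beta_s)^2}(\delta_{s+1}-\beta_s\delta_s),$$
where $\beta_0\delta_0$ is read as $0$.

Write $z^s$ for the value of $z$ at the start of block $s$. Sum (3) over the $q$ runs with $u=x^\star$, drop the gradient terms and apply Jensen's inequality. This gives
$$\frac{qH\eta}4\,\mathbb E\big[(s+2)^2\delta_{s+1}-s(s+2)\delta_s\big]+\tfrac12\mathbb E\|z^{s+1}-x^\star\|^2\le\tfrac12\mathbb E\|z^s-x^\star\|^2+qH^2\eta_s^2V .$$
We have $s(s+2)\le(s+1)^2$ and $\sum_{s<S}\eta_s^2\le\eta^2S(S+1)^2/4$. Telescoping and substituting $\eta$ yields
$$\mathbb E\delta_S\le\frac{2R^2}{qH\eta(S+1)^2}+H\eta SV\le\frac{4LR^2}{qH(S+1)^2}+3R\sqrt{\frac{V}{q(S+1)}} .$$
Part (a) follows from $q\ge m/(2n)$ and $(n/C_1)^p\le H\le n^p$.

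For part (b), observe that when $\mathcal A,\mathcal B>0$,
$$\mathcal A/n_\star^{p-1}=\mathcal B\sqrt{n_\star}=\mathcal A^\theta\mathcal B^{1-\theta}.\tag{6}$$
This settles the case $1\le n_\star\le m$. If $n_\star<1$, then $n=1$ and $\mathcal A<\mathcal B$. If $n_\star>m$, then $n=m$ and $\mathcal B\sqrt m\le\mathcal A/m^{p-1}$. ∎

## B Proof of Theorem 2

The hard function is built from pieces at decreasing levels. Each block will reveal only $O_\varepsilon(\log 2m)$ of them. To show this, we sort the steps of a block into three kinds. Ordinary steps have a small sum. Cancelled steps are neutralized by noise or kinks. Major steps are unstable, and they feed a term that raises the objective.

Fix $0<\varepsilon\le1/2$ and put
$$\kappa=\frac1{1+2\varepsilon},\qquad C=(3/\varepsilon^2)^{2/\varepsilon},\qquad p'=\log_2\big(1+\sqrt{1+1/\kappa}\big)\in[p,p+\varepsilon].$$
We normalize $L=1$ until Appendix B.4.

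### B.1 Classifying the steps of a block

A block has queries $x_1,\dots,x_m$ and steps $\gamma_1,\dots,\gamma_{m-1}$. Let $b_k=(\gamma_k-1)_+$. For $0\le i<k\le m$, put
$$w(i,k)=C(k-i)+\sum_{i<j<k}b_j\ \ge\ C+\sum_{i<j<k}\gamma_j .$$
A *chain* $i=t_0<\dots<t_r=k$ has *cost*
$$\prod_{l=1}^rw(t_{l-1},t_l)\Big/\prod_{l=1}^{r-1}(\kappa b_{t_l}),$$
which is infinite if the denominator vanishes. Let $U(i,k)$ be the least cost. Every prefix of a cheapest chain is itself cheapest.

**Lemma 4.** $U(i,k)\le C(k-i)^{p'}$.

*Proof.* We use induction on $k-i$ and take $i=0$. The case $k=1$ is immediate.

For $k>1$, the quantity $U(0,k)$ is positive and continuous in $b\in[0,\infty)^{k-1}$. By induction it is at most $C^2k^{2p'}/(\kappa\max_tb_t)$, so it attains its maximum. Fix a maximizer. Let $\mathcal M$ be the family of sets of interior points of the cheapest chains.

Inserting a point $t$ into a chain multiplies its cost by
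$$\frac{AA'}{\kappa b_t(A+b_t+A')},$$
where $A,A'$ are the weights $w$ of the two new gaps. This factor is strictly increasing in $A$ and $A'$. The logarithm of the cost is therefore submodular, and strictly so on disjoint nonempty sets. Hence $\mathcal M$ is closed under intersection, and any two nonempty members intersect.

Every $t$ lies in some member of $\mathcal M$, since otherwise increasing $b_t$ would increase $U$. No $t$ lies in all members, since otherwise decreasing $b_t$ would increase $U$. Thus $\emptyset\in\mathcal M$, and there is a nonempty member $T_0$ contained in all nonempty members.

Suppose $T_0$ contains two points $t,t'$. A small perturbation of $b_t,b_{t'}$ can increase their sum and decrease their product. This raises the cost of every member of $\mathcal M$, contradicting maximality. So $T_0=\{t\}$.

It follows that $U=A+b_t+A'=AA'/(\kappa b_t)$, where $A=w(0,t)$ and $A'=w(t,k)$. Since $\{t\}$ is cheapest, $A=U(0,t)$ and $A'=U(t,k)$. Thus $U$ is the positive root of $U^2-(A+A')U-AA'/\kappa=0$. This root increases with $A$ and $A'$. By induction, it suffices to show that
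$$(\kappa+x^{p'})(\kappa+(1-x)^{p'})\le\kappa(\kappa+1)\qquad(0\le x\le\tfrac12).$$
Equality holds at both endpoints. The derivative of the left side has the sign of
$$\kappa(1-x)^{1-p'}-\kappa x^{1-p'}+1-2x .$$
This function is concave on $(0,\frac12]$ and vanishes at $\frac12$. So the left side first decreases and then increases, and its maximum is at an endpoint. ∎

For $k<m$, define the *gain* $\Gamma(i,k)=\kappa b_k/U(i,k)$. Concatenating chains shows that $\Gamma(i,k)\ge\Gamma(i,j)\Gamma(j,k)$.

Set $k_0=0$. As long as one exists, let $k_l$ be the first index $k\in(k_{l-1},m)$ with $\Gamma(k_{l-1},k)\ge4$. We call the steps $k_1,k_2,\dots$ *major*. They cut $[0,m]$ into segments.

Fix a real $n\in[1,2m]$ and put $N=\lfloor m/n\rfloor$. In a segment of length $m'$, call the $\lfloor m'/n\rfloor$ largest interior steps *cancelled* (all of them, if there are fewer). Call the other interior steps *ordinary*. A block has at most $N$ cancelled steps.

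**Lemma 5.** *The sum of $b_k$ over the ordinary steps of a block is at most $40Cmn^{p'-1}$.*

*Proof.* Consider a segment of length $m'$, and let $b$ be the $j$-th largest of its interior values $b_k$. Apply supermultiplicativity along the positions of the $j$ largest values. By Lemma 4 and the AM–GM inequality, the gain from the start of the segment to the last of these positions is at least
$$\Big(\frac{\kappa b}{C(m'/j)^{p'}}\Big)^j .$$
This gain is below 4, so $b\le8C(m'/j)^{p'}$. Since $p'>5/4$, we have $\sum_{j>m'/n}j^{-p'}\le5(m'/n)^{1-p'}$. The segment therefore contributes at most $40Cm'n^{p'-1}$. Summing over the segments proves the lemma. ∎

### B.2 Turning gain into function value

**Lemma 6.** *Let $t_0<\dots<t_r=m$ be a chain of finite cost, and let $c_i$ be the cost of its prefix ending at $t_i$. There is a convex function $\chi:\mathbb R^{r+1}\to[0,\infty)$, with coordinates numbered $0,\dots,r$, that has the following properties.*

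*(a) $\chi(y^0,0,\dots,0)=0$ for $y^0\le0$.*

*(b) Suppose $x_{t_0+1}=(x^0,0,\dots,0)$ with $x^0\ge1$. Suppose also that, for $k>t_0$,*
$$y_k=x_k-g_k,\qquad g_k\in\partial\chi(y_k)-\nu_ke_0,\qquad x_{k+1}=x_k-\gamma_kg_k,$$
*with arbitrary $\nu_k\ge0$. Then $\chi(y_k)\ge(4c_i)^{-2}$ whenever $i\ge2$ and $t_{i-1}<k\le t_i$.*

*Proof.* Call the queries $t_{i-1}<k\le t_i$ stage $i$. We construct $\chi=\sum_{i=1}^r\chi_i(y^{i-1},y^i)$, with slopes $a_i>0$ and thresholds $\vartheta_0=0$ and $\vartheta_i>0$. Each $\chi_i$ will be convex and nonnegative, with two further properties:

- (i) It vanishes when $y^{i-1}\le\vartheta_{i-1}$ and $y^i=0$.
- (ii) It is nonincreasing in $y^i$, and constant in $y^i$ on $[\vartheta_i,\infty)$.

We show by induction that, for $i<r$, the step $t_i$ leaves coordinate $i$ equal to $\vartheta_i+a_ib_{t_i}$ and all later coordinates equal to zero. Within stage $i$, write $T_k=\sum_{k\le j<t_i}\gamma_j$ and $T=T_{t_{i-1}+1}$.

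*Stage 1.* Set $a_1=1/(2(1+T))\ge1/(2c_1)$ and $\vartheta_1=1/2$. Define
$$\chi_1=a_1\big(y^0-\min\{y^1,\tfrac12\}\big)_+ .$$
Properties (i) and (ii) hold. Since $g_k^0\le a_1$, we have $y_k^0\ge1/2$ throughout the stage.

Given $y_k^0$, the other coordinates of $y_k$ uniquely minimize $\chi+\frac12\|\cdot-x_k\|^2$. Consider the candidate with $y_k^1=x_k^1+a_1$ and later coordinates zero. Inductively $y_k^1=a_1(1+T-T_k)\le1/2$, so by (i) the candidate satisfies the optimality condition. Hence $g_k^1=-a_1$. At the last query, $x^1=\vartheta_1-a_1$, which gives the claim after the step $t_1$.

*Stage $i\ge2$.* We define planar vectors backward from $p_{t_i}=u_{t_i}=(0,1)$. With $\mathbf e=(1,0)$, set
$$u_k=\frac{p_{k+1}+\varepsilon\gamma_k\mathbf e}{\|p_{k+1}+\varepsilon\gamma_k\mathbf e\|},\qquad p_k=p_{k+1}+\gamma_k(u_k+\varepsilon\mathbf e).$$
These vectors are nonnegative, $p_k=\|p_k\|u_k$, and $\|p_k\|\ge1$. Let
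$$\omega(v)=\big(1+\varepsilon v_1+\|v_+\|\big)_+ .$$
Then
$$u_k+\varepsilon\mathbf e\in\partial\omega(p_k-u_k),\qquad \omega(p_k-u_k)\ge1.\tag{7}$$

Write $p_k=(X_k,Y_k)$. We have $X_k\le(1+\varepsilon)T_k$ and $X_k+Y_k\le2(1+T_k)$. Since $X_k/Y_k=(X_{k+1}+\varepsilon\gamma_k)/Y_{k+1}$,
$$\frac{1+X_k/Y_k}{1+X_{k+1}/Y_{k+1}}\ge1+\frac{\varepsilon\gamma_k}{2(1+T_{k+1})}\ge\Big(\frac{1+T_k}{1+T_{k+1}}\Big)^{\varepsilon/2}.$$
The first vector $(X,Y)$ of the stage therefore satisfies $Y\le2(1+T)^{1-\varepsilon/2}$.

Put $o=(1+Y)/\varepsilon$. By the choice of $C$,
$$o\le(3/\varepsilon)(1+T)^{1-\varepsilon/2}\le\varepsilon\max\{1+T,C\}.$$
Hence $o+\varepsilon+X\le(1+2\varepsilon)(T+C)\le w(t_{i-1},t_i)/\kappa$. Define
$$a_i=\frac{a_{i-1}b_{t_{i-1}}}{o+\varepsilon+X},\qquad\vartheta_i=a_iY,\qquad
\chi_i=a_i^2\,\omega\Big(\frac{y^{i-1}-\vartheta_{i-1}}{a_i}-o,\ \frac{\vartheta_i-y^i}{a_i}\Big).$$
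Properties (i) and (ii) hold, and inductively $a_i\ge1/(4c_i)$.

In the coordinates given by the two arguments of $\omega$, the stage starts at $(X,Y)+\varepsilon\mathbf e$. Suppose $x_k$ is at $p_k+\varepsilon\mathbf e$. Fix the actual values of $y_k^0,\dots,y_k^{i-2}$, and consider the candidate $p_k-u_k$ with later coordinates zero.

The candidate has $y^{i-1}\ge\vartheta_{i-1}$ and $y^i\le\vartheta_i$. By (ii), it minimizes $\chi_{i-1}$ in the free coordinates. By (i), it minimizes every later term. By (7), it is then the unique minimizer of $\chi+\frac12\|\cdot-x_k\|^2$ in those coordinates.

Thus the candidate is $y_k$, and $\chi(y_k)\ge a_i^2$. For $k<t_i$, the next query is at $p_{k+1}+\varepsilon\mathbf e$. At the last query, $x^i=\vartheta_i-a_i$ and $g^i=-a_i$. This completes the induction. ∎

### B.3 The hard instance

We build a *noisy* instance and a *nonsmooth* instance in parallel. Put
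$$\Lambda=Cm^{p'},\qquad J=\lceil\log_4(144\Lambda^3)\rceil,\qquad P=S(J+1)+1,\qquad\Delta=126Cmn^{p'-1}.$$

**Pieces** A piece of level $c$ uses fresh coordinates $u,v,\xi_1,\dots,\xi_N$. In the noisy instance, it is
$$\ell=\bar\ell=c-u-v+N^{-1/2}\sum_j|\xi_j| .$$
In the nonsmooth instance, it is
$$\ell=\bar\ell+3\sqrt N\max_j(\xi_j-\tau_j)_+,\qquad\bar\ell=c-u-v-N^{-1/2}\sum_j\xi_j .$$
The thresholds $\tau_j$ start at $+\infty$ and may later be lowered to nonnegative values. If $N=0$, all terms in $\xi$ are omitted. Successive pieces have levels $0,-\Delta,-2\Delta,\dots$

We start from the constant function $\varphi=-2P\Delta$. Each block replaces the current function $\varphi_{\rm old}$ by
$$\varphi=\max\{\varphi_{\rm old},\text{ at most }J+1\text{ new pieces}\}+\chi,\tag{8}$$
where $\chi$ is zero or comes from Lemma 6. In total, at most $P(N+2)+Sm$ coordinates are used.

**Smoothing** In the noisy instance, let $\Pi$ be the identity. In the nonsmooth instance, let $\Pi$ be the projection that sets all $\xi$-coordinates to zero. Define the convex function
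$$f(x)=\min\{\varphi(y)+\tfrac12\|x-y\|^2:\ x-y\in\operatorname{range}\Pi\}.$$
The minimizer $y$ is characterized by $x-y=\Pi g$ for some $g\in\partial\varphi(y)$. Every such $g$ lies in $\partial f(x)$.

In the noisy instance, $f$ is a Moreau envelope, so it is 1-smooth. In the nonsmooth instance, $f$ is 1-smooth along the range of $\Pi$ and $4\sqrt N$-Lipschitz in the other coordinates. It then satisfies Assumption (a) with $L=1$ and $M=8\sqrt N$.

We construct $\varphi$ while the method runs. Every modification increases $\varphi$ pointwise and leaves it unchanged at the minimizers $y$ of all earlier queries. Earlier answers therefore remain valid.

**Cancelling steps** Let $\ell$ be the newest piece. Let $\lambda_k\in[0,1]$ be its weight in the subgradient $g_k$ of (8). The coordinates of this piece appear nowhere else, so
$$\ell(y_k)\ge\bar\ell(x_k)-3,\qquad\bar\ell(x_{k+1})\ge\bar\ell(x_k)-3\lambda_k\gamma_k .\tag{9}$$
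At the $j$-th cancelled step of the block, we arrange that $\bar\ell(x_{k+1})\ge\bar\ell(x_k)$.

- In the noisy instance, the oracle adds the noise $\pm3\sqrt N$ to coordinate $\xi_j$, with a fair random sign. This coordinate has been zero so far, and $f$ is even in it. The step makes $|\xi_j|=3\sqrt N\gamma_k$, which adds $3\gamma_k$ to $\bar\ell$. All other calls are noiseless.
- In the nonsmooth instance, we set $\tau_j$ to the current value of $\xi_j$ before answering. This coordinate has been nondecreasing, so earlier values of $\varphi$ are unchanged. The maximum in $\ell$ now has a coordinate vector as a subgradient, and the oracle selects it. The change in $\bar\ell$ is $-\lambda_k\gamma_k(3-3)=0$.

In the noisy instance, we carry out the construction with all signs positive. Any other choice of signs reflects the whole run in some $\xi$-coordinates. Such a reflection preserves $f$ and the Gram matrix. The method thus chooses the same coefficients and stepsizes, and its output has the same value.

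**One block** At the start of a block, its stepsizes are known. We classify them as in Appendix B.1 and introduce a new piece.

The *trigger* is the first major step $t_0$ with $\lambda_{t_0}\gamma_{t_0}>2$. If there is none, we add no further piece and take $\chi=0$.

Otherwise, form a chain from $t_0$ to $m$ by concatenating cheapest chains for all the remaining segments. After answering query $t_0$, add the function $\chi$ of Lemma 6. Its coordinate $0$ is $v-v_{t_0}-1$, where $v$ belongs to the first piece of the block and $v_{t_0}$ is its value at $x_{t_0}$. Its other coordinates are fresh.

The coordinate $v$ has been nondecreasing, and at each query $y$ exceeds $x$ by at most 1 in this coordinate. So $\chi$ vanishes at all earlier minimizers $y$. After the trigger, coordinate $0$ is at least 1. Outside $\chi$, the variable $v$ appears only in the first piece, with coefficient $-1$. Hence Lemma 6b applies for the rest of the block.

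We introduce a new piece immediately after the trigger, and after each of the next $J-1$ major steps that occur.

**Lemma 7.** *If the newest piece at a query has level $c$, then $\varphi(y_k)\ge c-\Delta$. If it is not the $(J+1)$-st piece of its block, then also $\ell(y_k)\ge c-\Delta$.*

The lemma inductively justifies each new piece. At all earlier minimizers $y$, the new piece equals its level. That level does not exceed the maximum in (8) that the piece joins.

*Proof.* When a piece is introduced, its coordinates are zero at the query, so $\bar\ell=c$. Cancelled steps do not decrease $\bar\ell$. Major steps before the trigger have $\lambda_k\gamma_k\le2$. By (9) and Lemma 5, the total loss from these steps, the ordinary steps and the passage from $x_k$ to $y_k$ is at most
$$3\big(40Cmn^{p'-1}+2m\big)\le\Delta .$$
This proves the claim unless other major steps occur while the piece is the newest. That can happen only for the $(J+1)$-st piece.

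In that case, suppose $j\ge J$ major steps have followed the trigger. Let $\Gamma_1,\dots,\Gamma_j\ge4$ be their gains, and let $G$ be the product of these gains. Then $G\ge4^J\ge144\Lambda^3$.

By Lemma 4, the $l$-th of these steps has size at most $1+2\Lambda\Gamma_l\le3\Lambda\Gamma_l$. Together they decrease $\bar\ell$ by at most $9\Lambda\sum_l\Gamma_l\le9\Lambda G$.

Every prefix of our chain that ends in the current segment has cost at most $\Lambda/G$. Indeed, each completed segment contributes a factor $1/\Gamma_l$, and the remaining part is a cheapest chain. Lemma 6 now gives
$$\chi(y_k)\ge\frac{G^2}{16\Lambda^2}\ge9\Lambda G .$$
Since $\varphi\ge\ell+\chi$, the claim follows. ∎

**The output** Treat $\hat x$ as the first query of one more block, with one more piece. There are at most $P$ pieces in all, so (9) gives $f(\hat x)\ge-P\Delta$.

Let $x^\star$ have every $u$-coordinate equal to $2P\Delta$ and all other coordinates zero. At this point, every $\chi$ vanishes and every piece is at most $-2P\Delta$. Since $-2P\Delta\le f\le\varphi$, the point $x^\star$ minimizes $f$. Thus
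$$f(\hat x)-f(x^\star)\ge P\Delta,\qquad\|x^\star\|\le2P^{3/2}\Delta .\tag{10}$$

### B.4 Rescaling

Use the noisy instance if $\sigma\ge M$ and the nonsmooth instance if $M\ge\sigma$. Replace $f$ by $aDf(\cdot/D)$ and multiply the noise by $a$, where
$$D=\frac{R}{2P^{3/2}\Delta},\qquad a=\min\Big\{LD,\ \frac{\sigma+M}{16\sqrt N}\Big\}.$$
The second entry of the minimum is omitted if $N=0$. These factors are fixed in advance, so the given method induces an amortized method on the unscaled instance. The scaled instance satisfies the Assumptions and has $\|x^\star\|\le R$. By (10), the error is at least
$$\min\Big\{\frac{LR^2}{4P^2\Delta},\ \frac{(\sigma+M)R}{32\sqrt{NP}}\Big\}.$$

We have $P=O_\varepsilon(S\log 2m)$, $\Delta=O_\varepsilon(m^{1+\varepsilon}n^{p-1})$ and $N\le m/n$. For each $n\in[1,m]$, there is therefore an instance with error at least
$$c_\varepsilon m^{-2\varepsilon}\min\{\mathcal A/n^{p-1},\ \mathcal B\sqrt n\}.$$
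For $n=2m$ we have $N=0$, and the error is at least $c_\varepsilon m^{-2\varepsilon}\mathcal A/m^{p-1}$.

Since $\mathcal B\le\mathcal A$, we have $n_\star\ge1$. Choose $n=n_\star$ if $n_\star\le m$, and $n=2m$ otherwise. By (6), the term obtained is in each case the largest of the three terms of $\mathcal E$. Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. ∎
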